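\documentclass[a4paper,10pt]{amsart}

\usepackage{lmodern}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{enumitem}
\setitemize{nolistsep}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left\lvert{#1}\right\rvert}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinfty}{\mathcal{K}_{\infty}}

\title[ISS along a repeated contractive walk]{A short proof of input-to-state stability of switched systems along a repeated contractive walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article concerns a theorem of Kundu and Chatterjee on discrete-time switched nonlinear systems. The finitely many subsystems, some of which may be unstable, are assumed to have Lyapunov-like functions with linear rates that are linearly comparable across admissible switches. These data define a weighted digraph, and the theorem asserts that repeating a closed walk of negative weight makes the switched system input-to-state stable (ISS). We prove the theorem, under its original hypotheses, by a single induction on time. The only auxiliary object is a periodic sequence of positive numbers, and no series has to be estimated.
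\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}
In a \emph{switched system} the state is advanced at each time by one member of a family of systems, and a \emph{switching signal} decides which one \cite{Liberzon}. If some members of the family are not ISS, then stability of the switched system depends on the signal. We consider discrete time and signals that repeat a fixed finite pattern.

Kundu and Chatterjee \cite{KC} gave a graph-theoretic test for such signals. They assume that each subsystem has a Lyapunov-like function with a linear rate of growth or decay, and that these functions are linearly comparable across admissible switches. The logarithms of the rates and of the comparison constants are used as weights on the digraph of admissible switches. Their main result \cite[Theorem 1]{KC} states that every signal obtained by repeating a closed walk of negative total weight renders the switched system ISS.

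The proof in \cite{KC} expands the Lyapunov inequalities over the whole past of the signal. This produces one coefficient for the initial state and another for the input. The first is handled by an earlier theorem on asymptotic stability \cite{KChscc}, and the second by several pages of estimates on sums over switching instants. Kundu subsequently treated input/output-to-state stability with restricted dwell times, under periodic signals in continuous time \cite{K18} and discrete time \cite{K19,K21}, and under all admissible signals in continuous time \cite{K24}. The proof in \cite{K24} again estimates the two coefficients separately, while \cite{K21} quotes its stability criterion from \cite{K19}.\footnote{We know \cite{K18,K19} through the accounts in \cite{K21,K24}, and have not compared their proofs with ours.}

Our contribution is a simpler proof of \cite[Theorem 1]{KC}. It has two features:
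\begin{itemize}[label=$\circ$, leftmargin=*]
\item One induction controls the initial state and the input together. It involves no switching instants, no estimates of sums, and no distinction between stable and unstable subsystems.
\item It uses nothing beyond the hypotheses. In particular, it does not call on any stability theorem or comparison lemma.
\end{itemize}

The ideas behind the proof are classical. Our periodic sequence is the periodic factor in the Floquet decomposition of a scalar recursion; see, e.g., \cite{BC}. On a logarithmic scale it acts like the potentials used to reweight edges in shortest path problems \cite{Johnson}. Time-dependent corrections that make a Lyapunov function decrease appear, for instance, in \cite{MM,ZT,ABT}, and absorbing the input into the decrease of a Lyapunov function is standard in ISS theory \cite{JW}. What we add is an explicit choice and normalization of the correction for which the whole theorem reduces to a one-step computation. We are not aware of an earlier proof of the theorem in this form.

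The setting is described in \S\ref{s:probstate}. In \S\ref{s:mainres} we state the theorem and compare our argument with other routes to it. An example and concluding comments follow in \S\ref{s:numex} and \S\ref{s:concln}, and \S\ref{s:proofs} contains the proof.

{\bf Notation}: We write $\N_{0}=\{0,1,2,\ldots\}$. The Euclidean norm is $\norm{\cdot}$, and $\norm{v}_{\infty}\coloneqq\sup_{t\in\N_{0}}\norm{v(t)}$ for a signal $v$. The classes $\K$, $\Kinfty$ and $\KL$ of comparison functions have their usual meaning \cite[\S4.4]{Khalil}.

\section{Problem Statement}
\label{s:probstate}
The definitions and assumptions of this section are those of \cite[\S2]{KC}.

\subsection{The switched system}
\label{ss:swsys}
Let $\P=\{1,\ldots,N\}$, and let $f_{i}:\R^{d}\times\R^{m}\to\R^{d}$, $i\in\P$, be given maps. A switching signal $\sigma:\N_{0}\to\P$ determines the switched system
\begin{align}
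\label{e:swsys}
x(t+1)=f_{\sigma(t)}(x(t),v(t)),\qquad t\in\N_{0},
\end{align}
with state $x(t)\in\R^{d}$ and input $v(t)\in\R^{m}$.

\begin{defn}[{\cite[Definition 3.1]{JW}}]
\label{d:iss}
System \eqref{e:swsys} is ISS for the signal $\sigma$ if there are $\beta\in\KL$ and $\chi\in\K$ such that
\begin{align}
\label{e:iss}
\norm{x(t)}\leq\beta(\norm{x(0)},t)+\chi(\norm{v}_{\infty})
\end{align}
for every initial state $x(0)$, every bounded input $v$ and every $t\in\N_{0}$.
\end{defn}

Setting the input to zero after time $t$ does not change $x(t)$. It therefore makes no difference whether the supremum of the input in \eqref{e:iss} is taken over all times or only up to time $t$.

We split $\P=\P_{S}\sqcup\P_{U}$ into the indices of the ISS and the non-ISS subsystems. The set $E(\P)\subset\P\times\P$ lists the admissible transitions; it contains $(i,i)$ when subsystem $i$ may be active at two consecutive times.

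\begin{assump}
\label{a:lambda}
There are functions $V_{i}:\R^{d}\to[0,+\infty[$ and scalars $\lambda_{i}$, $i\in\P$, with $0<\lambda_{i}<1$ on $\P_{S}$ and $\lambda_{i}>1$ on $\P_{U}$, and there are $\underline{\alpha},\overline{\alpha}\in\Kinfty$ and $\gamma\in\K$, such that
\begin{gather}
\label{e:sandwich}
\underline{\alpha}(\norm{\xi})\leq V_{i}(\xi)\leq\overline{\alpha}(\norm{\xi}),\\
\label{e:lambda}
V_{i}(f_{i}(\xi,\eta))\leq\lambda_{i}V_{i}(\xi)+\gamma(\norm{\eta})
\end{gather}
for all $i\in\P$, $\xi\in\R^{d}$ and $\eta\in\R^{m}$.
\end{assump}

\begin{assump}
\label{a:mu}
For every $(i,j)\in E(\P)$ there is $\mu_{ij}>0$, with $\mu_{ii}=1$, such that
\begin{align}
\label{e:mu}
V_{j}(\xi)\leq\mu_{ij}V_{i}(\xi)\qquad\text{for all }\xi\in\R^{d}.
\end{align}
\end{assump}

If $\underline{\alpha}$, $\overline{\alpha}$, $\gamma$ are given separately for each $i$, common ones are obtained by taking the minimum over $\P$ for the first and the maximum for the other two. In \cite{KC} it is also assumed that each $V_{i}$ is continuous and that $f_{i}(\cdot,0)$ vanishes exactly at the origin. We shall not use these two conditions.

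\subsection{The underlying weighted digraph}
\label{ss:wdigraph}
The digraph $G(\P,E(\P))$ has vertex set $\P$ and edge set $E(\P)$. Vertex $i$ carries the weight $\abs{\ln\lambda_{i}}$, and edge $(i,j)$ the weight $\ln\mu_{ij}$. A \emph{walk} of length $\abs{W}=n\geq1$ is a sequence $W=i_{0},i_{1},\ldots,i_{n}$ with $(i_{k},i_{k+1})\in E(\P)$ for $0\leq k<n$. Vertices and edges may recur. The walk is \emph{closed} if $i_{n}=i_{0}$. Its total weight is
\begin{align*}
\Xi(W)\coloneqq\sum_{k=0}^{n-1}\Bigl(\ln\mu_{i_{k}i_{k+1}}-1_{\{i_{k}\in\P_{S}\}}\abs{\ln\lambda_{i_{k}}}+1_{\{i_{k}\in\P_{U}\}}\abs{\ln\lambda_{i_{k}}}\Bigr).
\end{align*}
Since $\ln\lambda_{i}$ is negative on $\P_{S}$ and positive on $\P_{U}$, this is the same as
\begin{align}
\label{e:product}
e^{\Xi(W)}=\prod_{k=0}^{n-1}\lambda_{i_{k}}\mu_{i_{k}i_{k+1}}.
\end{align}

\begin{defn}
\label{d:contra}
A walk $W$ is contractive if $\Xi(W)<0$. The switching signal obtained by repeating a closed walk $W=i_{0},\ldots,i_{n}$ is $\sigma(t)=i_{t\bmod n}$, $t\in\N_{0}$.
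\end{defn}

\section{Main Result}
\label{s:mainres}
The following is \cite[Theorem 1]{KC}, together with the estimate that our proof provides.

\begin{thm}
\label{t:mainthm}
Let Assumptions \ref{a:lambda} and \ref{a:mu} hold, and let $\sigma$ be obtained by repeating a closed contractive walk $W$ on $G(\P,E(\P))$. Then system \eqref{e:swsys} is ISS for $\sigma$. More precisely, put $\rho\coloneqq e^{\Xi(W)/\abs{W}}\in\,]0,1[$. There is $c>0$, depending only on the scalars $\lambda_{i}$ and $\mu_{ij}$ along $W$, such that
\begin{align}
\label{e:estimate}
\underline{\alpha}(\norm{x(t)})\leq c\bigl(\rho^{t}\,\overline{\alpha}(\norm{x(0)})+\gamma(\norm{v}_{\infty})\bigr)
\end{align}
for every $x(0)\in\R^{d}$, every bounded input $v$ and every $t\in\N_{0}$.
\end{thm}

The proof is in \S\ref{s:proofs}. The remarks below explain it and relate it to earlier arguments.

\begin{rem}
\label{r:idea}
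Apart from the input, crossing an edge $(i,j)$ multiplies the active Lyapunov-like function by at most $\lambda_{i}\mu_{ij}$. Some of these factors may exceed $1$, but their geometric mean along $W$ is $\rho<1$. We measure $V_{\sigma(t)}$ in a time-dependent unit $p(t)$, chosen so that every factor becomes exactly $\rho$. This unit returns to its initial value after each tour of $W$. Its scale is still free, and we take it so large that the input enters with coefficient at most $1-\rho$. In this unit, each new value is at most a convex combination of the previous value and $\gamma(\norm{v}_{\infty})$.
\end{rem}

\begin{rem}
\label{r:source}
The argument in \cite[\S6]{KC} starts from an inequality of the form
\[
V_{\sigma(t)}(x(t))\leq\psi_{1}(t)V_{\sigma(0)}(x(0))+\psi_{2}(t)\gamma(\norm{v}_{\infty}).
\]
The decay of $\psi_{1}$ is taken from \cite[Theorem 1]{KChscc}. The sum $\psi_{2}$ is divided into stable and unstable parts and rewritten in terms of visits to vertices and edges. It is then cut into blocks according to the number of complete periods remaining before $t$, and compared with geometric series. The induction in \S\ref{s:proofs} replaces all of these steps. We retain one observation, which underlies \cite[Lemma 1]{KC}: any $\abs{W}$ consecutive steps of $\sigma$ cross the edges of $W$ in a cyclically shifted order.
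\end{rem}

\begin{rem}
\label{r:sampling}
Another route is to sample the system once per period, in the spirit of the finite-step ISS-Lyapunov functions of Geiselhart and Wirth \cite[Theorem 4.1]{GW}. One must then compose the inequalities over a period, iterate the result, bound the solution at the intermediate times, and merge the two bounds. In our proof all times are treated alike, and \eqref{e:lambda} and \eqref{e:mu} are applied to one step only.
\end{rem}

\section{Numerical Example}
\label{s:numex}
We illustrate the proof on an example that can be computed by hand. Take $d=m=1$, $\P=\{1,2\}$, $E(\P)=\{(1,2),(2,1),(2,2)\}$, and
\[
f_{1}(x,v)=\tfrac{1}{32}x+v,\qquad f_{2}(x,v)=2x+v.
\]
Only the first subsystem is ISS, and it cannot be used twice in a row. The assumptions hold with $V_{1}(x)=V_{2}(x)=\abs{x}$, $\underline{\alpha}(s)=\overline{\alpha}(s)=\gamma(s)=s$, $\lambda_{1}=1/32$, $\lambda_{2}=2$, and all $\mu_{ij}=1$.

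The closed walk $W=2,2,1,2$ has $\Xi(W)=-\ln8$, so $\rho=1/2$. The unit described in Remark \ref{r:idea} is
\[
p(0),p(1),p(2),\ldots=2,\,8,\,32,\,2,\,8,\,32,\ldots
\]
It differs at the two visits to vertex $2$, because it is attached to positions in the walk. The estimate \eqref{e:claim} below reads
\[
\abs{x(t)}\leq p(t)\bigl(2^{-t}\abs{x(0)}+\norm{v}_{\infty}\bigr),
\]
which gives \eqref{e:estimate} with $c=32$. For $v\equiv0$ we have $x(3k)=2^{-3k}x(0)$. Hence $\rho$ cannot in general be replaced by a smaller number in \eqref{e:estimate}.

\section{Conclusion}
\label{s:concln}
Under Assumptions \ref{a:lambda} and \ref{a:mu}, the ISS theorem of Kundu and Chatterjee follows from one induction on time. A periodic rescaling spreads the contraction of the closed walk evenly over its edges, and the scale left free absorbs the input. The same computation identifies the mean weight $\Xi(W)/\abs{W}$ as a decay exponent for the Lyapunov-like functions. Since the class of switching signals is unchanged, the algorithms for finding contractive walks discussed in \cite[\S3.1]{KC} apply as they stand.

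\section{Proof of Theorem \ref{t:mainthm}}
\label{s:proofs}

\begin{proof}
Write $n=\abs{W}$, $\lambda(t)=\lambda_{\sigma(t)}$ and $\mu(t)=\mu_{\sigma(t)\sigma(t+1)}$. Starting from a number $p(0)\geq1$, define a sequence $p$ by
\begin{align}
\label{e:p}
\lambda(t)\mu(t)\,p(t)=\rho\,p(t+1),\qquad t\in\N_{0}.
\end{align}
Any $n$ consecutive steps of $\sigma$ cross the edges of $W$ in a cyclically shifted order, so by \eqref{e:product} they multiply $p$ by $e^{\Xi(W)}/\rho^{n}=1$. Thus $p$, like $\mu$, is periodic. Its finitely many values are positive and proportional to $p(0)$, so we can fix $p(0)$ so large that
\begin{align}
\label{e:large}
\mu(t)\leq(1-\rho)\,p(t+1),\qquad t\in\N_{0}.
\end{align}

Given $x(0)$ and a bounded input $v$, put $r=\overline{\alpha}(\norm{x(0)})$ and $g=\gamma(\norm{v}_{\infty})$. We claim that
\begin{align}
\label{e:claim}
V_{\sigma(t)}(x(t))\leq p(t)\,(\rho^{t}r+g),\qquad t\in\N_{0}.
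\end{align}
For $t=0$ this follows from \eqref{e:sandwich} and $p(0)\geq1$. If it holds at time $t$, then
\begin{align*}
V_{\sigma(t+1)}(x(t+1))
&\leq\lambda(t)\mu(t)\,V_{\sigma(t)}(x(t))+\mu(t)\,g
&&\text{by \eqref{e:mu}, \eqref{e:lambda}}\\
&\leq p(t+1)\bigl(\rho\,(\rho^{t}r+g)+(1-\rho)\,g\bigr)
&&\text{by \eqref{e:claim}, \eqref{e:p}, \eqref{e:large}}\\
&=p(t+1)\,(\rho^{t+1}r+g),
\end{align*}
which proves the claim.

By \eqref{e:sandwich}, the claim gives \eqref{e:estimate} with $c=\max_{t}p(t)$. Since $\underline{\alpha}^{-1}$ is increasing, $\underline{\alpha}^{-1}(a+b)\leq\underline{\alpha}^{-1}(2a)+\underline{\alpha}^{-1}(2b)$ for $a,b\geq0$. Hence \eqref{e:iss} holds with
\[
\beta(s,t)=\underline{\alpha}^{-1}\bigl(2c\rho^{t}\,\overline{\alpha}(s)\bigr),\qquad
\chi(s)=\underline{\alpha}^{-1}\bigl(2c\,\gamma(s)\bigr),
\]
which are of class $\KL$ and $\K$, respectively.
\end{proof}

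\end{document}
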